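# A Stability Threshold for Neural Quantum States in Mixed Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Monte Carlo (VMC) can be accelerated by sampling from a low-precision copy of the network and computing everything else accurately. Existing guarantees bound the error in the sampled distribution. We determine how much of this error training can tolerate, in the limit of many samples and for networks that represent the ground state. We consider real local Hamiltonians on $N$ spins with a bounded spectral gap $\Delta$ and a unique, nowhere-vanishing ground state lying extensively below every classical configuration. For frozen independent Gaussian errors of size $\sigma\le1$ in the log-probability, there is a sharp threshold $\sigma_c\asymp\sqrt{\Delta/N}$. Below it, the ground state is locally attracting for every network without redundant parameters. Above it, a one-parameter network, chosen according to the errors, is driven to a nearly orthogonal state while its sampler stays within $O(\sigma)$ of exact. For the critical transverse-field Ising chain, $\sigma_c\sim\pi/N$. The instability also occurs in a standard restricted Boltzmann machine (RBM) whose only error is the rounding of its parameters. For each binary format at least as fine as `bf16`, we give a two-dimensional paramagnet whose exact ground state becomes unstable on large lattices, and on which a weight-shared RBM reaches an extensive energy error.

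## I. Introduction

Neural quantum states approximate a many-body ground state by a network that is trained on samples from its own squared amplitude [1]. Producing these samples is expensive. Solinas, Valenti, Bou-Rabee and Wiersema [2] therefore proposed running the Markov chain on a low-precision copy of the network, with local energies, gradients and preconditioning kept in double precision. They model rounding as an error $\delta(x)$ of typical size $\sigma$ in the log-probability, and bound the total variation (TV) bias through $\sigma$ and the contraction rate of the chain. Their bounds and experiments suggest that the scheme is safe when the chain mixes well and $\sigma$ is below order one.

Here we ask how far such guarantees can be extended from the sampler to the training. One might expect no limit at all. The local energy of an eigenstate is constant, so the ground state is a fixed point of training under any sampling distribution. This fixed point can, however, change from attracting to repelling. We find the noise level at which that first becomes possible. It tends to zero with the system size, even for a perfectly mixed chain.

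### A. Contribution

All results concern the update with exact expectations under the perturbed distribution. The Hamiltonians satisfy (H1)–(H3) of Section II, and the networks represent the ground state.

1. For frozen independent Gaussian errors, we find the sharp threshold for stability of all regular networks. Away from first-order transitions it is $\sigma_c\sim2\sqrt{\Delta/K}$, where $-K$ is the off-diagonal part of the ground-state energy. When $\sigma_c\le N^{-1/2}$, we also find the asymptotically exact worst-case loss of accuracy below the threshold, for small representation errors.

2. We show that size gives little protection in the worst case. On the full spin space, any network with $P$ parameters is destabilized by one added parameter once $C\sqrt{\log(2P)/N}\le\sigma\le1$. For the transverse-field Ising model (TFIM), we also give an instability condition that needs no assumption on the law of the errors.

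3. The unstable directions in the first two items depend on the errors. For a standard RBM on an Ising-type model at or near criticality, we show that rounding the weights down is enough to make the uniform bias unstable.

### B. Previous Work

Perturbation theory for Markov chains controls the stationary distribution. This includes the bounds of [2] and recent bounds for Gibbs samplers that involve the square root of the relaxation time [3]. Local convergence of VMC with unbiased sampling is analyzed in [4]. The update studied below is the weighted VMC update of Zhang et al. [5] with weight $e^\delta$. They derive it as a projection and test it numerically. A different failure of VMC, caused by vanishing amplitudes, is treated in [6].

The closest results come from reinforcement learning. Sampling from the wrong distribution can make temporal-difference learning diverge [7, 8] or spoil its fixed point [9]. We take from that literature the idea of testing the symmetric part of the linearized update. For reversible chains, Overmars et al. [10] give a sufficient condition in terms of the largest local mismatch. Classical bounds on products of positive matrices [11] give stability in our setting when the range of $\delta$ is at most $c\sqrt{\Delta/N}$. For Gaussian errors on $2^N$ configurations, this falls short of the true threshold by a factor of order $\sqrt N$. Our lower bound holds for each Hamiltonian in the class and for typical errors, and it matches our upper bound including the constant.

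## II. Variational Monte Carlo

Let $\mathcal X$ be $\{\pm1\}^N$, or a subset whose span is invariant under the Hamiltonian $H$. In the second case we restrict $H$ to that span. We assume the following, with constants independent of $N$.

- **(H1)** $H$ is a sum of real symmetric terms of norm at most $k$. Each term acts on at most $k$ spins, and each spin lies in at most $k$ terms.
- **(H2)** The normalized real ground state $\psi_0$, of energy $E_0$, is unique and has no zero entries. The gap $\Delta$ is bounded above, which is automatic on $\{\pm1\}^N$.
- **(H3)** $H(x,x)-E_0\ge c_0N$ for all $x\in\mathcal X$, with $c_0>0$.

The gap may tend to zero at any rate, and we impose no sign condition on $H$. Appendix A checks these assumptions for the TFIM and for the Heisenberg antiferromagnet on even tori. We write $c,C$ for positive constants independent of $N$. Put
$$A=H-E_0=D+V,\qquad \|z\|_A^2=\langle z,Az\rangle,\qquad K=-\langle\psi_0,V\psi_0\rangle,$$
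where $D$ is the diagonal part of $A$. Thus $c_0N\preceq D\preceq CN$ and $K\asymp N$.

A *network* is a smooth family of nowhere-vanishing vectors $\psi_\theta\in\mathbb C^{\mathcal X}$, with $P$ real parameters and $\psi_{\theta_*}\propto\psi_0$ for some $\theta_*$. Let $O=\nabla_\theta\log\psi_\theta$, $\epsilon_\theta=H\psi_\theta/\psi_\theta$ and $\pi_\theta\propto|\psi_\theta|^2$. The low-precision sampler has law $\tilde\pi_\theta\propto\pi_\theta e^\delta$. Stochastic reconfiguration [12] then follows
$$\dot\theta=-(\tilde S+\lambda)^{-1}\tilde F,\qquad \tilde S=\operatorname{Re}\operatorname{Cov}_{\tilde\pi_\theta}(O,O),\qquad \tilde F=\operatorname{Re}\operatorname{Cov}_{\tilde\pi_\theta}(O,\epsilon_\theta).\tag{1}$$
Covariances are conjugate-linear in their first argument. The shift $\lambda\ge0$ is arbitrary, except that it must be positive if $\tilde S$ is singular.

The network is *regular* if $\tilde S(\theta_*)$ is nonsingular, a property that does not depend on $\delta$. It is *stable* if all eigenvalues of the linearization of (1) at $\theta_*$ have negative real part. It is *unstable* if one eigenvalue is positive.

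To measure accuracy, give a stable regular network a small representation error by replacing it with $\psi_\theta+u\phi$, for a fixed vector $\phi$. The fixed point near $\theta_*$ then has true energy $E_0+e_\delta u^2+O(u^3)$. For $\delta=0$ this point is the local variational minimum. The *amplification factor* $\kappa$ is the supremum of $e_\delta/e_0$ over regular networks and vectors $\phi$ with $e_0>0$.

## III. Mixed Precision During Training

In this section $\delta$ is a fixed function of the configuration, as in the toy model of [2]. The statements about linear stability also cover errors that depend on $\theta$ and are continuous at $\theta_*$. Complete proofs are in Appendix C.

### A. Properties of the Finite-Precision Flow

Let $\tau$ be the diagonal matrix with entries $\tanh(\delta(x)/2)$, and define
$$\rho=\max_{0\ne z\perp(1+\tau)\psi_0}\frac{\|\tau z\|_A}{\|z\|_A}.\tag{2}$$

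**Theorem III.1.** *Assume (H1)–(H3), and let $\delta$ be any real function.*

*(a) If $\rho<1$, every regular network is stable, and $\kappa\le1+4\rho^2/(1-\rho^2)^2$.*

*(b) If $\rho>1$, there is a real vector $v$ for which the regular network*
$$\psi_\theta=\cos\theta\,\psi_0+i\sin\theta\,v,\qquad|\theta|<\pi/2,\tag{3}$$
*behaves as follows. With exact sampling, it converges to $\psi_0$ from every start. With error $\delta$, it converges to $\pm iv$ from every start $\theta\ne0$. Meanwhile the reported energy $\operatorname{Re}\mathbb E_{\tilde\pi_\theta}\epsilon_\theta$ decreases monotonically to a value below $E_0$.*

The proof writes a tangent vector as $(1-\tau)z$. The restoring force along it is then proportional to $\|z\|_A^2-\|\tau z\|_A^2$.

This formula explains why small errors matter. For a low-lying excitation $z$, the first term is about $\Delta$. The vector $\tau z$ has norm only about $\sigma/2$, but random signs remove its off-diagonal energy. The second term is therefore about $\sigma^2K/4$, which is extensive.

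### B. Gaussian Noise

Define
$$\sigma_c=2\sqrt g,\qquad g=\min_{0\ne z\perp\psi_0}\frac{\langle z,Az\rangle}{\langle z,Dz\rangle}.\tag{4}$$

**Theorem III.2 (Sharp threshold).** *Assume (H1)–(H3). Let the $\delta(x)$ be independent $\mathcal N(0,\sigma^2)$ variables with $0<\sigma=\sigma_N\le1$, and put $R=\sigma/\sigma_c$. Parts (a) and (b) hold with probability tending to one as $N\to\infty$.*

*(a) If $\limsup R<1$, every regular network is stable, and*
$$\kappa\ge1+(4+o(1))\frac{R^2}{(1-R^2)^2}.\tag{5}$$
*If also $\sigma_c\le N^{-1/2}$, as happens whenever $\Delta\to0$, then (5) is an equality.*

*(b) If $\liminf R>1$, the conclusion of Theorem III.1(b) holds. The limit state has fidelity $o(1)$ with $\psi_0$ and true energy at least $E_0+c\sigma^2N$. Nevertheless, $\|\pi_\theta-\tilde\pi_\theta\|_{\rm TV}\le C\sigma$ for all $\theta$.*

*(c) We have $\sigma_c\asymp\sqrt{\Delta/N}$. Suppose the ground-state energy per spin of $H+uV$ converges, for $u$ near $0$, to a function differentiable at $0$. Then*
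$$\sigma_c=(2+o(1))\sqrt{\Delta/K}.$$

The proof shows that all low-energy states are delocalized in the sampling basis, so that the noise averages out uniformly over them. A commutator estimate controls the high-energy states.

For the critical periodic Ising chain with unit couplings and even $N$, the free-fermion solution [13] gives $\Delta\sim\pi/(2N)$ and $K\sim2N/\pi$. Hence $\sigma_c\sim\pi/N$. Even for gapped systems, $\sigma_c=O(N^{-1/2})$, so no fixed noise level is safe for all networks and sizes. In part (b), a batch of $o(1/\sigma)$ independent samples is statistically indistinguishable from an exact batch. The bias still reverses the averaged dynamics.

The theorem also shows where a quadratic error law holds. The TV bound in [2] is described there as $O(\sigma^2)$, but its numerator is $1-e^{\sigma^2}\operatorname{erfc}\sigma\sim2\sigma/\sqrt\pi$. No quadratic TV bound is possible, since at the ground state, with probability tending to one,
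$$\|\pi-\tilde\pi\|_{\rm TV}=\operatorname{erf}(\sigma/\sqrt8)+o(\sigma).\tag{6}$$
The loss in energy accuracy, however, is quadratic. For $\sigma\ll\sigma_c\le N^{-1/2}$ and under the hypothesis of (c), we get $\kappa-1\sim\sigma^2K/\Delta$.

The network (3) has one parameter. Large networks are nearly as exposed.

**Theorem III.3.** *Take $\mathcal X=\{\pm1\}^N$ in the setting of Theorem III.2. There is a constant $C$ such that the following holds with probability tending to one. For every network whose number of parameters $P\ge1$ satisfies $C\log(2P)\le\sigma^2N$, there is a vector $v$ such that the network $(\theta,u)\mapsto\psi_\theta+uv$ is unstable for every $\lambda>0$.*

The proof counts dimensions among the low-energy states. The new parameter is zero at the ground state, so adding it does not change the amplitudes there.

### C. Arbitrary Errors

Actual rounding errors are neither independent nor Gaussian. For the TFIM, the $N^{-1/2}$ obstruction needs neither property. As in [2], write $\varepsilon(x,y)=\delta(y)-\delta(x)$. Let $\nu(x,y)\propto|\psi_0(x)\psi_0(y)|$ be a probability measure on pairs differing in one spin. With $\pi=\psi_0^2$, put
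$$m=\max_j\frac{|\mathbb E_\pi[x_je^{\delta/2}]|}{\mathbb E_\pi[e^{\delta/2}]}.$$
Spin-flip symmetry gives $m\le\tanh(\|\delta\|_\infty/2)$, and $m=0$ if $\delta(-x)=\delta(x)$.

**Theorem III.4.** *For the TFIM with nonzero transverse field and any $\delta$, we have $\rho>1$ whenever*
$$\big[(N-1)(1-m)^2-1\big]\,\mathbb E_\nu[\varepsilon^2]>16.$$

The proof averages the restoring force over $N$ explicit directions. For $N=100$ and symmetric errors, a root-mean-square increment of $0.41$ suffices.

## IV. A Restricted Boltzmann Machine in Low Precision

We now fix a standard network and let its errors come from rounding. On the $L\times L$ torus, with $N=L^2$ and $L\ge4$, consider the Ising parent Hamiltonian [14]
$$H_\beta=\sum_i\Big(e^{-\beta\hat\sigma_i^z\sum_{j\sim i}\hat\sigma_j^z}-\hat\sigma_i^x\Big),\qquad0<\beta\le\beta_c=\tfrac12\log(1+\sqrt2).$$
Write $M=\sum_ix_i$ and $B=\sum_{\langle ij\rangle}x_ix_j$. The ground state is $\psi_0\propto e^{\beta B/2}$, with $E_0=0$. Let $\chi_L(\beta)=\mathbb E_\beta[M^2]/N$ be the susceptibility of the Ising measure $\psi_0^2$.

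Take the fully connected RBM with $2N$ hidden units and real parameters,
$$\log\psi_\theta(x)=\sum_ia_ix_i+\sum_e\log\cosh\Big(b_e+\sum_jw_{ej}x_j\Big).\tag{7}$$
It represents $\psi_0$ by the usual construction with one hidden unit per edge [15]. At $\theta_*$, each unit has weight $w_*>0$ on the two ends of its edge, where $\cosh2w_*=e^\beta$. All other parameters are zero. The *weight-shared* RBM trains only a common visible bias $a$ and a common edge weight $w$.

The sampler uses downcast parameters, so $\tilde\pi_\theta=\pi_{\mathrm{fl}(\theta)}$. All other arithmetic, including its forward pass, is exact. We assume that $\mathrm{fl}$ acts entrywise, is odd, satisfies $|\mathrm{fl}(u)|\le2|u|$, and equals a constant $\tilde w\in(0,w_*)$ near $w_*$. Rounding to nearest has these properties whenever it rounds $w_*$ down to a positive number without a tie. Put
$$\tilde\beta=\log\cosh2\tilde w,\qquad s=\beta-\tilde\beta.$$
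At $\theta_*$, every increment satisfies $|\varepsilon|\le8s$.

**Theorem IV.1 (Rounded RBM).**

*(a) If $s\le\tilde\beta$ and $s(\chi_L(\tilde\beta)-1)>3/4$, then the RBM (7), with all parameters trained, is unstable for every $\lambda>0$.*

*(b) There is a constant $C$ such that, for $\beta=\beta_c$ and large $L$, the condition in (a) holds whenever $CN^{-7/8}\le s\le N^{-2/3}$. In this range $\|\pi_{\theta_*}-\tilde\pi_{\theta_*}\|_{\rm TV}\to0$.*

*(c) Fix $\beta$ and $\mathrm{fl}$ with*
$$s\ge7(\beta_c-\tilde\beta)^{7/4}.\tag{8}$$
*There are $\ell,c,L_0>0$, depending only on these choices, such that for $L\ge L_0$ the condition in (a) holds, together with the following. Start the weight-shared RBM anywhere with $0<|a|\le\ell$ and $|w-w_*|\le\ell$. For any $\eta>0$ and $\lambda\ge0$, the iteration $\theta\mapsto\theta-\eta(\tilde S+\lambda)^{-1}\tilde F$ reaches a state of energy at least $E_0+cN$.*

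The proof uses symmetry to isolate the uniform bias as an eigenvector. The restoring force along it is at most a constant, and rounding subtracts a term of order $s\chi_L$. Training therefore breaks the spin-flip symmetry spontaneously. With exact sampling and small steps, the weight-shared RBM converges to $\theta_*$ from all sufficiently close starts, by Theorem III.1(a).

Condition (8) is met by real formats. The critical weight is $w_c=\frac12\operatorname{arsinh}2^{1/4}=0.504522\ldots$, and $\log\cosh2w$ has slope between $1.5$ and $1.6$ on $[0.5,w_c]$. Take $w_*=0.5045$.

| Format | $\tilde w$ | $s$ | $\beta_c-\tilde\beta$ |
|---|---|---|---|
| `bf16` | $129/256$ | $>8\times10^{-4}$ | $<10^{-3}$ |
| `f16` | $1033/2048$ | $>1.5\times10^{-4}$ | $<10^{-3}$ |

The right side of (8) is below $4\times10^{-5}$, so both half-precision formats fail on this Hamiltonian for large $L$.

More generally, take any binary format with at least the eight significant bits of `bf16`. Let $\tilde w$ be its largest number below $w_c$, and set $w_*=\tilde w+(w_c-\tilde w)/3$. Then $d=\beta_c-\tilde\beta\le1.6\cdot2^{-8}$ and $s\ge0.3d\ge7d^{7/4}$. Each such format therefore fails at some $\beta<\beta_c$.

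The sampled measure at $\theta_*$ in these examples is a high-temperature Ising measure, for which continuous-time single-flip dynamics mixes in $O(\log N)$ sweeps [16]. Rapid mixing and uniformly small increments thus do not ensure stable training.

## V. Conclusion

Under (H1)–(H3) and frozen independent Gaussian errors, a stability guarantee covering all regular networks holds up to $\sigma_c\asymp\sqrt{\Delta/N}$ and no further. If $\sigma$ is proportional to the unit roundoff, this corresponds to $\frac12\log_2(N/\Delta)+O(1)$ bits. The rounded RBM shows that the mechanism needs no specially designed network.

These results do not conflict with the experiments of [2], which use particular networks on moderate lattices. We have not estimated $c$ and $L_0$ in Theorem IV.1(c). We have also not treated finite batches or rounding inside the RBM forward pass. A practical test suggested by our analysis is to monitor symmetry-breaking order parameters when sampling in low precision near a critical point.

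## Appendix A: Spectral Properties of Local Hamiltonians

**Counting low-energy states.** Let $\mathcal X=\{\pm1\}^N$. Deleting all terms that touch $j$ chosen spins changes $H$ by at most $k^2j$ in norm, and makes each level at least $2^j$-fold degenerate. By Weyl's inequality,
$$A\text{ has at least }2^j\text{ eigenvalues in }[0,2k^2j],\qquad1\le j\le N.\tag{9}$$
In particular, $\Delta\le2k^2$.

**Examples.** For the TFIM with nonzero field on a bounded-degree graph, (H2) follows from Perron–Frobenius after a diagonal change of signs. For the Heisenberg antiferromagnet on an even hypercubic torus, take the zero-magnetization sector. Then (H2) follows from [17] and (9), because every spin multiplet meets this sector.

For (H3), start from a configuration minimizing $H(x,x)$. Rotate $cN$ well-separated spins, or antiparallel neighboring pairs, by a small fixed angle toward their flipped states. With the right sign, the energy gain is linear in the angle, while the cost is quadratic.

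**Averaging the noise.** Let $\Pi$ be the spectral projector of $A$ on $[0,c_0N/2]$. For the noise of Theorem III.2, put $\bar\tau^2=\mathbb E\tau_x^2$. Then $\bar\tau$ increases with $\sigma$, satisfies $c\sigma\le\bar\tau\le\sigma/2$, and is asymptotic to $\sigma/2$ as $\sigma\to0$.

**Lemma A.1.** *We have $\max_x\Pi(x,x)\le CN^{-7}$. With probability tending to one,*
$$\|\Pi(\tau^j-\mathbb E\tau^j)\Pi\|=o(\sigma^j)\quad(j=1,2,4),\tag{10}$$
$$\|\Pi(\tau A\tau-\bar\tau^2D)\Pi\|=o(\sigma^2N),\tag{11}$$
$$\|\tau\|\le\tanh(\sigma\sqrt N),\qquad\|[A,\tau]\|\le C\sigma N,\qquad\|[A^{1/2},\tau]\|\le C\sigma N^{3/4}.\tag{12}$$

*Proof.* **Step 1: Delocalization.** We use a simple form of energy concentration in product states (see [18]). Center each term of $H$ in the state $|x\rangle$ and expand $\langle x|(H-H(x,x))^{14}|x\rangle$. A product has zero expectation if one factor is disjoint from all the others. Each remaining product has at most seven connected clusters, so there are $O(N^7)$ of them. By (H3), $\Pi(x,x)(c_0N/2)^{14}\le CN^7$.

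**Step 2: Independent blocks.** Let $Z=\sum_bZ_b$ be a random symmetric matrix with independent blocks on disjoint sets of at most two configurations. Put $Y_b=\Pi Z_b\Pi$. Step 1 gives $Z_b\Pi Z_b\preceq CN^{-7}Z_b^2$, and hence $\|\sum_bY_b^2\|\le CN^{-7}\|Z\|^2$.

For fixed symmetric $n\times n$ matrices and independent uniform signs, [19] gives
$$\mathbb E\Big\|\sum_b\pm Y_b\Big\|\le\sqrt{2\log(2n)}\,\Big\|\sum_bY_b^2\Big\|^{1/2}.$$
Symmetrization, with $n\le2^N$, yields
$$\mathbb E\|\Pi(Z-\mathbb EZ)\Pi\|\le CN^{-3}\,\mathbb E\|Z\|.\tag{13}$$

**Step 3: Low-energy averages.** The Gaussian maximum bound gives $\mathbb E\|\tau\|^j\le C\sigma^jN^{j/2}$ for $j\le4$. Taking $Z=\tau^j$ in (13) and applying Markov's inequality proves (10).

Split $V$ according to the set of flipped spins. This gives $O(N)$ matrices $V_I$ of bounded norm, each with blocks of size at most two. The blocks of $\tau V_I\tau$ are independent and have mean zero. Apply (13) to each $\tau V_I\tau$ and to $\tau D\tau$. The left side of (11) then has expectation at most $C\sigma^2/N$, which proves (11).

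**Step 4: Commutators.** A union bound gives $\max_x|\delta(x)|\le2\sigma\sqrt N$ with probability tending to one. This proves the first bound in (12).

Each row of $V$ has $O(N)$ nonzero entries, all bounded. A sum of $n$ squared independent standard Gaussians exceeds $u$ with probability at most $2^{n/2}e^{-u/4}$. Another union bound gives $\sum_y|V_{xy}|\tau_y^2\le C\sigma^2N$ for all $x$. By Cauchy–Schwarz,
$$\|V\tau z\|^2\le\sum_x\Big(\sum_y|V_{xy}|\tau_y^2\Big)\Big(\sum_y|V_{xy}||z_y|^2\Big)\le C\sigma^2N^2\|z\|^2.$$
Since $[A,\tau]=V\tau-\tau V$, the second bound follows.

Finally, $A^{1/2}=\pi^{-1}\int_0^\infty A(A+u)^{-1}u^{-1/2}\,du$. The resolvent identity gives
$$\|[A(A+u)^{-1},\tau]\|\le\min\{2\sigma\sqrt N,\ C\sigma N/u\}.$$
Splitting the integral at $u=\sqrt N$ proves the third bound. ∎

## Appendix B: Facts About the Ising Model

We use the following published results for the measure proportional to $e^{\beta B+bM}$ on the torus.

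- **(I1)** The Griffiths, FKG, GHS and Lebowitz inequalities [20] give the following. For $b\ge0$, products of spins have nonnegative means and covariances, and their means increase when edges are added. Increasing functions are positively correlated, and their conditional means increase with the conditioned spins. For every $b$, $0\le\operatorname{Cov}_b(x_i,x_j)\le\operatorname{Cov}_0(x_i,x_j)$. At $b=0$, $\mathbb EM^4\le3(\mathbb EM^2)^2$.

- **(I2)** For fixed $\beta<\beta_c$ and $b=0$, $\mathbb E[x_ix_j]$ decays exponentially in the distance, uniformly in $L$. This is sharpness of the transition combined with the Simon–Lieb inequality [21].

- **(I3)** For $\beta<\beta_c$ and $q=\sinh2\beta$, the infinite-volume susceptibility is at least $(1-q^4)^{1/4}/(1-q)^2$. This is the first term of an exact expansion with nonnegative terms [22]. By (I1), the same bound holds for $\liminf_L\chi_L(\beta)$.

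- **(I4)** At $\beta_c$, macroscopically separated interior spins of a free box of side $L$ have correlation at least $cL^{-1/4}$ [23]. By (I1), $\chi_L(\beta_c)\ge cL^{7/4}$.

- **(I5)** For $b=0$ and $|\beta-\beta_c|\le1/L$, we have $\operatorname{Var}B\le CN\log N$ [24].

## Appendix C: Proofs

### Proof of Theorem III.1

**Step 1: Linearization.** Rescale so that $\psi_{\theta_*}=\psi_0$. Let $W=\operatorname{diag}(e^\delta)$ and $\langle y,z\rangle_W=\langle y,Wz\rangle/\langle\psi_0,W\psi_0\rangle$. For $\xi\in\mathbb R^P$, define at $\theta_*$
$$v_\xi=(\xi\cdot O-\mathbb E_{\tilde\pi}[\xi\cdot O])\,\psi_0,$$
so that $v_\xi\perp W\psi_0$. Since $A\psi_0=0$, we have $\epsilon_{\theta_*+\xi}=E_0+Av_\xi/\psi_0+O(|\xi|^2)$. The linearization of (1) is therefore $-(\tilde S+\lambda)^{-1}G$, where
$$\xi'\cdot G\xi=\operatorname{Re}\langle v_{\xi'},Av_\xi\rangle_W,\qquad\xi'\cdot\tilde S\xi=\operatorname{Re}\langle v_{\xi'},v_\xi\rangle_W.\tag{14}$$
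This uses only the continuity of $\tilde\pi_\theta$ at $\theta_*$.

Write $v=(1-\tau)z$. Then $Wv=(1+\tau)z$, and $v\perp W\psi_0$ becomes $z\perp(1+\tau)\psi_0$. With $(y,z)_A=\operatorname{Re}\langle y,Az\rangle$,
$$(Wv,v)_A=\|z\|_A^2-\|\tau z\|_A^2.\tag{15}$$
All matrices are real, so the maximum in (2) is the same over real and complex $z$.

**Step 2: Stability.** If $\rho<1$ and the network is regular, (15) gives $\xi\cdot G\xi>0$ for $\xi\ne0$. Thus $\xi\cdot(\tilde S+\lambda)\xi$ is a strict Lyapunov function for the linearized flow.

**Step 3: Accuracy.** Since $G$ is invertible, the implicit function theorem gives a fixed point $\theta_*+u\xi+O(u^2)$ of the perturbed network. Put $r=\phi+v_\xi$. Then $e_\delta=\|r\|_A^2$, and the fixed-point equation gives $(Wv_{\xi'},r)_A=0$ for all $\xi'$. For exact sampling, the corresponding vector $r_0$ satisfies $(v_{\xi'},r_0)_A=0$. Modulo $\psi_0$, we have $r=r_0+v$ for some $v=v_{\xi''}$. If $v=0$, then $e_\delta=e_0$.

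Otherwise we use the angle argument familiar from Petrov–Galerkin methods (J. Xu and L. Zikatanov, Numer. Math. **94**, 195 (2003)). Let $\varphi$ be the angle between $v$ and $Wv$ for $(\cdot,\cdot)_A$. As $r$ is orthogonal to $Wv$,
$$\|v\|_A^2=(v,r)_A\le\|v\|_A\|r\|_A\sin\varphi.$$
Hence $e_0=\|r\|_A^2-\|v\|_A^2\ge e_\delta\cos^2\varphi$. Substituting $v=(1-\tau)z$ gives
$$\frac{e_\delta}{e_0}\le\frac1{\cos^2\varphi}=1+\frac{4\big(\|z\|_A^2\|\tau z\|_A^2-(z,\tau z)_A^2\big)}{(\|z\|_A^2-\|\tau z\|_A^2)^2}.\tag{16}$$
This proves (a).

For any real $v\perp W\psi_0$ with $\varphi>0$, equality in (16) is attained. Take the network $\psi_0+\theta v$ near $\theta=0$, and let $\phi$ be the component of $v$ that is $A$-orthogonal to $Wv$. Then $r=\phi$ and $\|r_0\|_A=\|r\|_A\cos\varphi$.

**Step 4: Failure.** If $\rho>1$, (15) gives a real $v\perp W\psi_0$ with $\langle v,v\rangle_W=1$ and $\gamma=\langle v,Av\rangle_W<0$. For the network (3), the vectors $\psi_\theta$ and $\partial_\theta\psi_\theta$ are $W$-orthonormal. Consequently
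$$\tilde S=1,\qquad\tilde F=\gamma\sin\theta\cos\theta,\qquad\operatorname{Re}\mathbb E_{\tilde\pi_\theta}\epsilon_\theta=E_0+\gamma\sin^2\theta.$$
The solution of (1) is $\tan\theta(t)=e^{|\gamma|t/(1+\lambda)}\tan\theta(0)$.

Exact sampling instead descends the true energy
$$E_0+\frac{\|v\|_A^2\tan^2\theta}{1+\|v\|^2\tan^2\theta},$$
whose derivative has the sign of $\theta$. This proves (b). ∎

### Proof of Theorem III.2

We work on the event of Lemma A.1. By (10), $\|\tau\Pi\|\le C\sigma$ and $\|\tau^2\Pi\|\le C\sigma^2$.

**Step 1: The value of $g$.** The bounds on $D$ give $g\asymp\Delta/N$. In particular, $\sigma_c=O(N^{-1/2})$, and a unit minimizer in (4) has bounded $A$-norm.

Let $e(u)$ be the limit in (c). For any unit vectors $y$ of bounded $A$-norm, the ground-state energy of $H+uV$ is at most $E_0+O(1)+u\langle y,Vy\rangle$. Divide by $N$, let $N\to\infty$, and then let $u\to0$ from each side. This gives $\langle y,Vy\rangle/N\to e'(0)$. The same holds for $\psi_0$, so $\langle y,Dy\rangle\sim K$. Applying this to a minimizer in (4) and to a first excited state gives $g\sim\Delta/K$. This proves (c).

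**Step 2: Upper bound on $\rho$.** Suppose $R\le1$. Then $R\asymp\sigma\sqrt{N/\Delta}$ and $\sigma\le CR/\sqrt N$. Take a real $z\perp(1+\tau)\psi_0$ with $\|z\|_A=1$, and write
$$z=\alpha\psi_0+z_1+z_2,\qquad z_1=\Pi z_1\perp\psi_0,\qquad\Pi z_2=0.$$
Then $\|z_1\|_A^2+\|z_2\|_A^2=1$, $\|z_1+z_2\|\le\Delta^{-1/2}$ and $\|z_2\|\le CN^{-1/2}$.

The constraint reads $\alpha=-\langle\tau\psi_0,z\rangle$. Thus $|\alpha|\le C\sigma(|\alpha|+\Delta^{-1/2})$, which gives $|\alpha|\le C\sigma\Delta^{-1/2}$. It follows that
$$\|\alpha\tau\psi_0\|_A\le C\sigma\sqrt N|\alpha|\le C\sigma R=o(R).$$
By (11), (4) and $\bar\tau\le\sigma/2$,
$$\|\tau z_1\|_A^2\le\bar\tau^2\langle z_1,Dz_1\rangle+o(\sigma^2N/\Delta)\le R^2\|z_1\|_A^2+o(R^2).$$
By (12),
$$\|\tau z_2\|_A\le\|\tau\|\|z_2\|_A+\|[A^{1/2},\tau]\|\|z_2\|\le\tanh(\sigma\sqrt N)\|z_2\|_A+o(R).$$
The identity $\tau A\tau=A\tau^2+[\tau,A]\tau$ gives $\|\tau A\tau\Pi\|\le C\sigma^2N$. Therefore
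$$|(\tau z_1,\tau z_2)_A|\le C\sigma^2\sqrt{N/\Delta}\le C\sigma R=o(R^2).$$
Together these four estimates yield
$$\rho\le\max\{R,\tanh(\sigma\sqrt N)\}+o(R).\tag{17}$$

**Step 3: A matching direction.** Let $y$ be a real unit minimizer in (4), and put $d=\langle y,Dy\rangle\asymp N$. Since $\|y\|_A$ is bounded, $\|y-\Pi y\|=O(N^{-1/2})$. Choose $\alpha$ so that $z=\Pi y+\alpha\psi_0$ is orthogonal to $(1+\tau)\psi_0$. By (10), $\alpha=o(1)$, so $\|z-y\|=o(1)$.

We have $g\langle\Pi y,D\Pi y\rangle\le\|z\|_A^2\le gd$. Combining this with (11), for any $\sigma\le1$,
$$\|z\|_A^2\sim gd,\qquad\|\tau z\|_A^2\sim\bar\tau^2d.\tag{18}$$
Both $z$ and $Az$ lie in the range of $\Pi$, so (10) also gives
$$|(z,\tau z)_A|\le C\sqrt N\|z\|_A\|\Pi\tau\Pi\|=o(\|z\|_A\|\tau z\|_A).\tag{19}$$

**Step 4: Below the threshold.** If $\limsup R<1$, then $\sigma\sqrt N$ is bounded, and (17) gives $\rho<1$. Stability follows from Theorem III.1(a). Here $\bar\tau^2/g\sim R^2$, so inserting (18) and (19) into the equality case of (16) proves (5). If $\sigma_c\le N^{-1/2}$, then $\tanh(\sigma\sqrt N)\le R$. Now (17) and Theorem III.1(a) give the matching upper bound.

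**Step 5: Above the threshold.** If $\liminf R>1$, the monotonicity of $\bar\tau$ and $\sigma_c\to0$ give $\liminf\bar\tau^2/g>1$. By (18), the vector $v=(1-\tau)z$ makes (15) negative, so a multiple of it can be used in (3). By (10), (18) and (19),
$$\|v\|^2=1+\bar\tau^2+o(1),\qquad\langle\psi_0,v\rangle=o(1),\qquad\|v\|_A^2\sim(g+\bar\tau^2)d\ge c\sigma^2N.$$
These are the fidelity and energy claims.

**Step 6: Total variation.** For any probability measure $\pi$ and $\tilde\pi\propto\pi e^\delta$, the triangle inequality gives $\|\pi-\tilde\pi\|_{\rm TV}\le\mathbb E_\pi|e^\delta-1|$. In (3), $\pi_\theta$ is a mixture of $\psi_0^2$ and $v^2/\|v\|^2$. For the second component,
$$\sum_xv_x^2|e^{\delta(x)}-1|\le4\sum_x|\tau_x|z_x^2\le4\|z\|\|\tau z\|\le C\sigma.$$

For the first, $\psi_0(x)^2\le\Pi(x,x)\le CN^{-7}$. By Chebyshev's inequality, with probability tending to one, the $\psi_0^2$-averages of $|e^\delta-1|$, $e^\delta$ and $|e^{\delta-\sigma^2/2}-1|$ are within $o(\sigma)$ of their means. These means are $O(\sigma)$, $e^{\sigma^2/2}$ and $2\operatorname{erf}(\sigma/\sqrt8)$. The first completes (b), and the other two give (6). ∎

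### Proof of Theorem III.3

Take the constant $C$ of the theorem large. By (9) and $\sigma\le1$, the span of the lowest $2P+2$ eigenvectors of $A$ lies in the range of $\Pi$. On this span, $\|z\|_A^2\le C'\log(2P)\|z\|^2$, with $C'$ independent of $C$. By (11), $\|\tau z\|_A^2\ge c\sigma^2N\|z\|^2$. Thus (15) is negative for every nonzero real $z$ in the span.

Let $v_1,\dots,v_P$ be the centered tangent vectors of the network. Choose such a $z$ so that $v=(1-\tau)z$ satisfies the $2P+1$ real linear conditions
$$\langle v,\psi_0\rangle_W=0,\qquad\operatorname{Re}\langle v,v_j\rangle_W=0,\qquad\operatorname{Re}\langle v,Av_j\rangle_W=0.$$
Normalize $\langle v,v\rangle_W=1$, and put $\gamma=\langle v,Av\rangle_W<0$. By (14), the rows of $\tilde S$ and $G$ for the new parameter are $(0,\dots,0,1)$ and $(0,\dots,0,\gamma)$. The linearization therefore has the eigenvalue $-\gamma/(1+\lambda)>0$. ∎

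### Proof of Theorem III.4

A diagonal change of signs commutes with $\tau$, so we may assume $V_{xy}\le0$ and $\psi_0>0$. For real functions $f,f'$, the equation $A\psi_0=0$ gives
$$(f\psi_0,f'\psi_0)_A=\frac K2\,\mathbb E_\nu\big[(f(x)-f(y))(f'(x)-f'(y))\big].$$
Let $m_j=\mathbb E_\pi[x_je^{\delta/2}]/\mathbb E_\pi[e^{\delta/2}]$, $f_j=x_j-m_j$ and $v_j=f_je^{-\delta/2}\psi_0$. Then $v_j\perp W\psi_0$, and
$$(Wv_j,v_j)_A=\frac K2\,\mathbb E_\nu\big[(f_j(x)-f_j(y))^2-2f_j(x)f_j(y)(\cosh(\varepsilon/2)-1)\big].$$
For neighboring configurations,
$$\sum_j(f_j(x)-f_j(y))^2=4,\qquad\sum_jf_j(x)f_j(y)\ge n:=(N-1)(1-m)^2-1.$$
The hypothesis forces $n>0$. Using $\cosh(\varepsilon/2)-1\ge\varepsilon^2/8$, we obtain
$$\sum_j(Wv_j,v_j)_A\le\frac K8\big(16-n\,\mathbb E_\nu\varepsilon^2\big)<0.$$
Some term is negative, and (15) gives $\rho>1$. ∎

### Proof of Theorem IV.1

Write $n_i=\sum_{j\sim i}x_j$. Expectations without a subscript refer to the zero-field Ising measure at $\tilde\beta$, which is $\tilde\pi_{\theta_*}$. Put
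$$\chi=\chi_L(\tilde\beta),\qquad Y=\sum_ix_ie^{-\beta x_in_i},\qquad\Gamma=\mathbb E[MY]/N.$$

**Step 1: An eigenvector.** Let $T=\tanh2w_*$. At $\theta_*$, the logarithmic derivative for $a_i$ is $x_i$. For $b_e$ with $e=\{i,j\}$, it is $T(x_i+x_j)/2$. The derivatives for the weights are even under $x\mapsto-x$.

Let $\xi$ have entry $1$ at each visible bias, $T$ at each hidden bias, and $0$ at each weight. Then $\xi\cdot O=\mu M$ with $\mu=1+2T^2$, and the derivative of $\epsilon_\theta$ along $\xi$ is $2\mu Y$. For any odd translation-invariant function $Q$, symmetry gives $\operatorname{Cov}(O,Q)=\xi\,\mathbb E[MQ]/N$. Hence $\tilde S\xi=\mu\chi\xi$ and $G\xi=2\mu\Gamma\xi$.

The sampler is continuous at $\theta_*$, so (14) applies. The linearization has the eigenvalue $-2\mu\Gamma/(\mu\chi+\lambda)$.

**Step 2: The sign of $\Gamma$.** Fix a site $0$ and put $M'=M-x_0$. Translation invariance and summation over $x_0$ give
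$$\Gamma=\mathbb E\,\frac{\cosh(sn_0)-M'\sinh(sn_0)}{\cosh(\tilde\beta n_0)}.$$
The conditional mean of $M'$ given the four neighbors of $0$ is odd, invariant under quarter turns, and increasing by (I1). Every pattern with $n_0>0$ dominates a rotation of its own negative. The conditional mean is therefore nonnegative when $n_0>0$ and nonpositive when $n_0<0$.

Now use $s\le\tilde\beta$, $|\sinh(sn_0)|\ge s|n_0|$ and $\cosh(\tilde\beta n_0)\le\cosh4\beta_c=3$. This gives
$$\Gamma\le1-\frac s3\mathbb E[M'n_0]\le1-\frac{4s}3(\chi-1),\tag{20}$$
which proves (a).

**Step 3: The critical point.** In the range of (b), Taylor's formula for the log-partition function and (I5) give
$$\mathrm{KL}(\pi_{\theta_*}\|\tilde\pi_{\theta_*})\le Cs^2N\log N\to0.$$
By Pinsker's inequality, the TV distance tends to zero.

By (I1) and the Paley–Zygmund inequality, the event $M^2\ge N\chi_L(\beta_c)/2$ has probability at least $1/12$ at $\beta_c$. For large $L$, its probability at $\tilde\beta$ is thus at least $1/24$. By (I4), $\chi\ge\chi_L(\beta_c)/48\ge cN^{7/8}$. This proves (b).

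**Step 4: A fixed format.** Assume (8) and put $d=\beta_c-\tilde\beta$. Since $s\le d$, we get $s\le d\le7^{-4/3}<0.08$, and so $s\le\tilde\beta$. Convexity gives $1-\sinh2\tilde\beta\le2\sqrt2\,d$. By (I3),
$$\liminf_L\chi\ge(2\sqrt2\,d)^{-7/4}>\frac1{7d^{7/4}}\ge\frac1s.$$
For large $L$, therefore, $s(\chi-1)>0.92$, and (20) gives $\Gamma\le-1/5$. From here on, constants may depend on $\beta$ and $\mathrm{fl}$.

**Step 5: Covariance bounds uniform in $L$.** Add an arbitrary field $b$ to the measure at $\tilde\beta$. If $|f|\le1$ and $f$ depends on the spins in $I$, then $\sum_{i\in I}x_i\pm f$ are increasing. For two such functions, (I1) gives
$$|\operatorname{Cov}_b(f,f')|\le\sum_{i\in I,\,j\in I'}\operatorname{Cov}_0(x_i,x_j).$$
For supports of bounded size, this decays exponentially in their distance, by (I2).

Among any three sites, one lies at least half their diameter away from both others. A third cumulant is the covariance of any one of its arguments with the product of the other two, centered. Third cumulants of local functions therefore decay exponentially in the diameter.

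Let $Q,Q'$ be sums over sites $i$ of functions bounded by $1$ that depend only on $i$ and its neighbors. Since $\partial_b\operatorname{Cov}_b(Q,Q')$ is the third cumulant of $Q,Q',M$, summation gives
$$|\operatorname{Cov}_b(Q,Q')|\le CN,\qquad|\operatorname{Cov}_b(Q,Q')-\operatorname{Cov}_0(Q,Q')|\le CN|b|.\tag{21}$$

**Step 6: Escape from a fixed neighborhood.** Let $U=\{|a|\le\ell,\ ||w|-w_*|\le\ell\}$, with $\ell$ so small that $|\mathrm{fl}(w)|=\tilde w$ on $U$. The sampler there is the Ising measure at $\tilde\beta$ with field $b=2\,\mathrm{fl}(a)$, so $|b|\le4|a|$.

Put $\beta_w=\log\cosh2w$. Up to constants, $O_a=M$ and $O_w=\tanh(2w)B$. The local energy is
$$\epsilon=\sum_i\big(e^{-\beta x_in_i}-\cosh(2a)e^{-\beta_wx_in_i}\big)+\sinh(2a)\sum_ix_ie^{-\beta_wx_in_i}.$$
The first sum is even, with terms of size $O(\ell)$. The second sum is odd and differs from $Y$ by terms of size $O(\ell)$. Even and odd functions are uncorrelated at $b=0$. Thus (21) gives
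$$\tilde F_a/N=a(2\Gamma+O(\ell)),\qquad\tilde F_w/N=O(\ell),$$
$$\tilde S_{aa}/N=\chi+O(\ell),\qquad\tilde S_{aw}/N=O(|a|).$$
By (I1), $\chi\ge1$ and $\operatorname{Var}B\ge\sum_{\langle ij\rangle}\operatorname{Var}(x_ix_j)\ge cN$. So $\tilde S_{ww}/N\ge c$ for small $\ell$. Solving the $2\times2$ system, one step maps
$$a\mapsto a\Big(1+\eta\,\frac{-2\Gamma+O(\ell)}{\chi+\lambda/N+O(\ell)}\Big).$$
The error terms are uniform in $L$, $\eta$ and $\lambda$. Since $\Gamma\le-1/5$, a small fixed $\ell$ makes $|a|$ grow geometrically while the run is in $U$. Every run started in $U$ with $a\ne0$ therefore leaves it.

**Step 7: Energy outside $U$.** Put $y=\beta_wn_0+2a$. Summing over $x_0$ under $\pi_\theta$ gives
$$\frac{E(\theta)-E_0}N=\mathbb E_{\pi_\theta}\frac{\cosh(y-\beta n_0)-1}{\cosh y},$$
whose integrand is nonnegative. By symmetry, assume $a\ge0$.

If $4\beta_w+2a\ge4\beta+1$, the integrand is at least $c$ on the event $n_0=4$. This event has probability at least $1/16$, by (I1).

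Otherwise $a$ and $\beta_w$ are bounded, so every pattern of the four neighbors has probability at least $c$. The events $n_0=0$ and $n_0=4$ then contribute at least $c(a^2+(\beta_w-\beta)^2)$. Outside $U$ this is bounded below by a positive constant, which proves (c). ∎
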